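# A short analysis of local search for k-means clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kanungo, Mount, Netanyahu, Piatko, Silverman and Wu showed that if a set of $k$ centers in Euclidean space cannot be improved by swapping at most $p$ of them, then its $k$-means distortion is at most $(3+2/p)^2$ times the optimum. Their proof, like the later versions known to us, partitions the two solutions into matching groups and builds a weighted family of swaps from the groups.

We give a proof that needs neither the partition nor the weights. Whenever room is needed for new centers, we remove the cheapest expendable ones and bound their cost by a single average. The geometry reduces to Pythagoras' theorem and one triangle inequality. The proof treats all $p\ge 1$ together. It applies to any set of candidate centers in $\mathbb R^d$, and compares the local optimum with any $k$ candidates, centroidal or not.

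*Keywords:* Clustering; k-means; Approximation algorithms; Local search

## 1. Introduction

A standard way to summarize a set $P$ of $n$ *data points* in $\mathbb R^d$ is to represent each point by the nearest of $k$ *centers*. The *$k$-means problem* asks for centers that minimize the sum of the squared errors, called the *distortion*. An optimal solution is *centroidal*: each center is the centroid of the points it serves. Lloyd's algorithm [12] searches for a centroidal solution, but such a solution may be far from optimal.

Another natural heuristic is *local search*, which exchanges up to $p$ centers at a time for as long as this helps. Arya et al. [2] proved that its local optima are within a factor $3+2/p$ of optimal for the metric $k$-median problem. Kanungo et al. [10] proved the factor $(3+2/p)^2$ for Euclidean $k$-means. They derived a $(9+\varepsilon)$-approximation algorithm from it, and gave high-dimensional examples with ratio approaching 9. Smaller factors have since been obtained by other methods (see, for example, [1]), and local search is now known to give an approximation scheme in fixed dimension [5,6]. Our subject is the proof of the bound $(3+2/p)^2$.

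In [10], each optimal center is *captured* by the nearest heuristic center, and a heuristic center that captures nothing is *lonely*. The two solutions are partitioned into groups of matching sizes by distributing the lonely centers. A small group is swapped as a whole, and a large group generates a complete bipartite family of single swaps with fractional weights. One then determines the total weight on each center and adds up the resulting inequalities. A centroid identity, a lemma based on the Cauchy–Schwarz inequality, and a quadratic inequality finish the proof.

Gupta and Tangwongsan [8] used capturing to simplify the analysis of Arya et al. They keep the partition and the weights, and for squared distances in a general metric they obtain $(5+4/p)^2$. The Euclidean analyses of Makarychev et al. [13] and Beretta et al. [3] also use the partition and the weights. Closest to our approach is the single-swap analysis of Lattanzi and Sohler [11], continued by Choo et al. [4]. There, optimal centers that share a captor are tested against the cheapest lonely center, and the outcome is a large constant factor.

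In this paper we show that taking the cheapest lonely centers works for swaps of every size and loses nothing in the constant. The $j$ cheapest lonely centers cost at most $j$ times the average. Every swap may therefore reuse the same ones, so there is nothing to distribute and no multiplicities to track. We also define capturing through the centroids of the comparison solution's clusters. This removes the need, present in the argument of [10], for that solution to be centroidal. The best subset of a discrete candidate set need not be centroidal.

The reassignment rule in Lemma 2.1 and the estimate in Lemma 2.3 are adapted from [10] (see also [3, Lemmas 8 and 9]), and we prove both from scratch. Applying the triangle inequality to vectors indexed by the data points is a device from [8].

Section 2 contains the entire proof. Section 3 gives two consequences: the polynomial-time $(9+\varepsilon)$-approximation, and a bound for local search with more than $k$ centers. We do not revisit the lower bounds or experiments of [10].

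## 2. The local search algorithm

For points $u,v\in\mathbb R^d$ and a finite set of centers $X$, write

$$\Delta(u,v)=\|u-v\|^2,\qquad \Delta(X)=\sum_{q\in P}\min_{x\in X}\Delta(q,x).$$

Let $C\subseteq\mathbb R^d$ be any set of *candidate centers*, finite or infinite, and let $p\ge1$ be an integer. The algorithm maintains a $k$-element set $S\subseteq C$ and replaces at most $p$ of its members by other candidates whenever this lowers the distortion. Accordingly, $S$ is *$p$-stable* if $\Delta(S')\ge\Delta(S)$ for every $S'\subseteq C$ with $|S'|=|S|$ and $|S'\setminus S|\le p$.

**Theorem 2.1.** *If $S\subseteq C$ is a $p$-stable set of $k$ centers, then every set $O\subseteq C$ of $k$ centers satisfies*

$$\Delta(S)\le\Big(3+\frac2p\Big)^2\Delta(O).$$

For optimal $O$ this is Theorem 2.2 of [10], and $p=1$ gives the factor 25 of their Theorem 2.1. Taking $C=S\cup O$ shows that stability is needed only against swaps that bring in members of $O$.

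### 2.1. Gains and losses

For $q\in P$, let $s_q$ and $o_q$ be its nearest centers in $S$ and $O$. All ties are broken in an arbitrary fixed way. The *cluster* of $o\in O$ is $\{q: o_q=o\}$. We say that $o$ is *captured* by the center of $S$ nearest to the centroid of this cluster. (If the cluster is empty, choose any one center of $S$.) Let $t_q$ be the center that captures $o_q$.

Define the *gain* of $o\in O$ and the *loss* of $s\in S$ by

$$g(o)=\sum_{q:\,o_q=o}\big(\Delta(q,s_q)-\Delta(q,o_q)\big),\qquad
\ell(s)=\sum_{q:\,s_q=s}\big(\Delta(q,t_q)-\Delta(q,s_q)\big),$$

and extend both to sets by summation. Every term of $\ell(s)$ is nonnegative, since $t_q\in S$.

**Lemma 2.1.** *Let $A\subseteq S$ and $B\subseteq O$ with $|A|=|B|\le p$. If $B$ contains every center captured by a member of $A$, then $g(B)\le\ell(A)$.*

**Proof.** Let $S'=(S\setminus A)\cup B$. Stability gives $\Delta(S')\ge\Delta(S)$. (If $|S'|<k$, pad it with members of $S$, which cannot raise its distortion.)

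Assign the data points to $S'$ as follows. If $o_q\in B$, move $q$ to $o_q$. These moves save exactly $g(B)$. If $o_q\notin B$ and $s_q\in A$, move $q$ to $t_q$, which lies outside $A$ by hypothesis. These moves cost at most $\ell(A)$. Every other point stays at $s_q$. Hence $0\le\Delta(S')-\Delta(S)\le\ell(A)-g(B)$. □

The next lemma takes the place of the partition and the weighted swaps.

**Lemma 2.2.** $g(O)\le(1+1/p)\,\ell(S)$.

**Proof.** Let $O_s$ be the set of centers captured by $s$, let $m_s=|O_s|$, and let $L=\{s\in S: m_s=0\}$ be the set of lonely centers. The $k$ numbers $m_s$ add up to $k$, so

$$\sum_{s\in S\setminus L}(m_s-1)=|L|. \tag{1}$$

Let $\mu\ge0$ be the average loss of a lonely center, with $\mu=0$ if $L$ is empty. Consider any $s\in S\setminus L$. By (1) there are at least $m_s-1$ lonely centers.

If $m_s\le p$, swap in $O_s$, and swap out $s$ together with the $m_s-1$ lonely centers of least loss. Lemma 2.1 gives

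$$g(O_s)\le \ell(s)+(m_s-1)\mu .$$

If $m_s>p$, swap each member of $O_s$, separately, for the lonely center of least loss. Lemma 2.1 gives

$$g(O_s)\le m_s\mu\le(1+1/p)(m_s-1)\mu .$$

Summing over $s\in S\setminus L$, and using (1) and $|L|\mu=\ell(L)$, we get

$$g(O)\le \ell(S\setminus L)+(1+1/p)\,\ell(L)\le(1+1/p)\,\ell(S). \qquad\square$$

### 2.2. The total loss

So far no geometry has been used. Put $a=\sqrt{\Delta(S)}$ and $b=\sqrt{\Delta(O)}$.

**Lemma 2.3.** $\ell(S)\le 2b(a+b)$.

**Proof.** Let $c_q$ be the centroid of the cluster containing $q$. Concatenate the points $q,s_q,o_q,t_q,c_q$, over all $q\in P$, into five vectors $\mathbf q,\mathbf s,\mathbf o,\mathbf t,\mathbf c\in\mathbb R^{nd}$. Then $\|\mathbf q-\mathbf s\|=a$ and $\|\mathbf q-\mathbf o\|=b$.

On each cluster the differences $q-c_q$ sum to zero, while $c_q$, $o_q$ and $t_q$ are constant. Hence $\mathbf q-\mathbf c$ is orthogonal to both $\mathbf c-\mathbf o$ and $\mathbf c-\mathbf t$. The first orthogonality gives $\|\mathbf q-\mathbf c\|\le b$. Since $t_q$ is the center of $S$ nearest to $c_q$,

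$$\|\mathbf c-\mathbf t\|\le\|\mathbf c-\mathbf s\|\le\|\mathbf c-\mathbf q\|+\|\mathbf q-\mathbf s\|\le a+b .$$

The second orthogonality now gives

$$\ell(S)=\|\mathbf q-\mathbf t\|^2-a^2\le b^2+(a+b)^2-a^2=2b(a+b). \qquad\square$$

By definition $g(O)=a^2-b^2$, so Lemmas 2.2 and 2.3 yield

$$(a-b)(a+b)\le(2+2/p)\,b\,(a+b).$$

If $a+b=0$ there is nothing to prove. Otherwise we cancel this factor and obtain $a\le(3+2/p)\,b$. Theorem 2.1 follows by squaring.

## 3. Two consequences

### 3.1. Polynomial running time

For completeness we derive the algorithmic form of the theorem. The ingredients are standard: accepting only substantial improvements [2], using sample means as candidates [9], and starting from a farthest-point traversal [7]. Let $\Delta^*$ be the least distortion of any $k$ points of $\mathbb R^d$. We assume that $P$ has more than $k$ distinct points, since otherwise the problem is trivial.

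**Theorem 3.1.** *For each fixed $\varepsilon>0$, local search with a suitable swap size, candidate set, starting set and stopping rule finds $k$ centers of distortion at most $(9+\varepsilon)\Delta^*$, using a number of arithmetic operations polynomial in $n$ and $d$.*

**Proof.** Fix $p\ge1$ and $0<\eta<1$. Let $C$ consist of the means of all $p$-tuples of data points, with repetition allowed. Then $P\subseteq C$ and $|C|\le n^p$. Let $Q$ be a cluster of an optimal solution, $c$ its centroid, and $z$ the mean of $p$ independent uniform samples from $Q$. We have

$$\mathbb E\sum_{q\in Q}\Delta(q,z)=\sum_{q\in Q}\Delta(q,c)+|Q|\,\mathbb E\,\Delta(c,z)=\Big(1+\frac1p\Big)\sum_{q\in Q}\Delta(q,c).$$

Hence some $k$-element set $O\subseteq C$ has $\Delta(O)\le(1+1/p)\Delta^*$.

Choose the $k$ initial centers from $P$, the first arbitrarily and each later one as far as possible from those already chosen. Let $r$ be the largest distance from a data point to this set. That point and the $k$ centers are pairwise at least $r$ apart, and two of them share an optimal center. Thus $\Delta^*\ge r^2/4$, and the initial distortion is at most $nr^2\le4n\Delta^*$.

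Accept a swap only if it brings the distortion below $(1-\eta/k)\Delta(S)$. At most $(k/\eta)\ln(4n)$ swaps are accepted, and for fixed $p$ each exhaustive search for one takes polynomial time.

At termination, the proof of Lemma 2.1 gives $g(B)\le\ell(A)+\eta a^2/k$. The conclusion of that lemma therefore holds for the reduced gains $g(o)-\eta a^2/k$. Lemma 2.2 uses no other property of the gains, and Lemma 2.3 does not use stability. Hence

$$a^2-b^2-\eta a^2\le(2+2/p)\,b\,(a+b).$$

Since $\eta a^2\le\eta a(a+b)$, cancelling $a+b$ gives $(1-\eta)a\le(3+2/p)b$. Therefore

$$\Delta(S)\le\Big(1+\frac1p\Big)\Big(\frac{3+2/p}{1-\eta}\Big)^2\Delta^*.$$

The factor is at most $9+\varepsilon$ when $p$ is large enough and $\eta$ small enough in terms of $\varepsilon$. □

### 3.2. Additional centers

Makarychev et al. [13] analyzed local search with $\beta k$ centers by adding a further family of weighted swaps. In our proof it suffices to recount the lonely centers.

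**Theorem 3.2.** *Let $\beta\ge1$ with $\beta k$ an integer. If $S\subseteq C$ is a $p$-stable set of $\beta k$ centers, then every set $O\subseteq C$ of $k$ centers satisfies*

$$\Delta(S)\le\Big(1+\frac{2}{\beta-1/(p+1)}\Big)^2\Delta(O).$$

**Proof.** By Theorem 2.1 we may assume $\beta>1$. Lemmas 2.1 and 2.3 remain valid, with the padding in Lemma 2.1 now up to size $\beta k$. The right side of (1) becomes $|L|-(\beta-1)k$, so the summation in Lemma 2.2 gives

$$g(O)\le(1+1/p)\big(\ell(S)-(\beta-1)k\mu\big).$$

The set $L$ is nonempty, and swapping each $o\in O$ for the lonely center of least loss shows that $k\mu\ge g(O)$. Substituting and rearranging,

$$\Big(\beta-\frac1{p+1}\Big)(a^2-b^2)\le\ell(S)\le2b(a+b).$$

Cancel $a+b$ as before. □

The weights in [13] give the last inequality with $\beta-\beta/(p+1)$ in place of $\beta-1/(p+1)$. Averaging is thus slightly sharper for $\beta>1$, although both factors tend to $(1+2/\beta)^2$ as $p$ grows.

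## 4. Conclusions

The factor $(3+2/p)^2$ follows from two inequalities. The first, $g(O)\le(1+1/p)\,\ell(S)$, comes from charging each lonely center used in a swap at the average rate. The second, $\ell(S)\le2b(a+b)$, comes from an orthogonal projection and is the only place where Euclidean geometry enters. Neither requires the comparison solution to be optimal or centroidal.

Kanungo et al. asked whether the factor 25 for single swaps can be lowered, and our proof does not answer this. It never removes a center that captures more than $p$ others, so swaps that remove such centers are a natural place to look for an improvement.
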